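\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\xv}{\mathbf{x}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\Av}{\mathbf{A}}
\newcommand{\av}{\boldsymbol{\alpha}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sig}{\mathrm{Sig}}
\newcommand{\AGE}{\mathrm{AGE}}
\newcommand{\SAGE}{\mathrm{SAGE}}

\title{A Short Proof of the Positivstellensatz\\ for Conditional SAGE Signomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Jaini, Yu and Poupart proved that the Conditional SAGE hierarchy is complete: if a signomial $f(\xv)=\sum_{j=1}^{\ell}c_j\exp(\Av_j\xv)$ with rational exponents is positive on a compact convex set, and $w(\xv)=\sum_{j=1}^{\ell}\exp(\Av_j\xv)$, then $w^pf$ has a Conditional SAGE certificate for some $p$. The known proofs are reductions to the Positivstellensatz of Dickinson and Povh. In this article, we give a direct proof that uses only the multinomial theorem and the inequality $e^{-s}\le 1-s+s^2$ for $|s|\le1$. The product $w^pf$ has polynomially many negative terms, and each is exponentially small compared with the positive part. Giving every negative term an equal share of the positive part therefore yields a certificate. The proof needs neither rationality nor convexity, and it bounds $p$ explicitly, which answers a question of Wang et al.
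\end{abstract}

\section{Introduction}

A \textit{signomial} is a finite real linear combination $f(\xv)=\sum_{j=1}^{\ell}c_j\exp(\Av_j\xv)$ of exponentials of linear forms. Minimizing $f$ over a set $\X$ amounts to finding the largest $\lambda$ for which $f-\lambda$ is nonnegative on $\X$, and this is hard in general. Signomials with a single negative term are an exception, because dividing by the exponential of that term leaves a convex function. The Sums-of-AM/GM Exponential (SAGE) certificate of Chandrasekaran and Shah \cite{CS16} proves nonnegativity on $\R^n$ by writing a signomial as a sum of nonnegative signomials of this special kind. The Conditional SAGE certificate \cite{MCW21,WJYP} requires the summands to be nonnegative only on $\X$. For convex $\X$, the search for such a decomposition is a convex program involving relative entropy and the support function of $\X$.

A positive signomial need not have a certificate. One can then try to certify $w^pf$ for $p=1,2,\ldots$, where $w(\xv)=\sum_j\exp(\Av_j\xv)$. This \textit{hierarchy} of tests is called \textit{complete} if every signomial that is positive on $\X$ passes one of them. This article shows that completeness can be read off from the expansion of $w^pf$, and that the certificate can be written in closed form.

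\section{Related Work and Contribution}

The model for results of this type is P\'olya's theorem \cite{Polya28}: a form that is positive on the standard simplex acquires positive coefficients when multiplied by a high power of the sum of the variables. Powers and Reznick \cite{PR01} bounded the power, and Delzell \cite{Delzell08} showed that the theorem can fail for irrational exponents. Dickinson and Povh \cite{DP15} extended the theorem to subsets of the nonnegative orthant cut out by homogeneous polynomial inequalities.

For SAGE certificates, the first completeness theorems are due to Chandrasekaran and Shah \cite{CS16}, who assumed rational exponents together with conditions on the exponents or the constraints. Wang, Jaini, Yu and Poupart \cite[Theorem 7]{WJYP} proved completeness of the Conditional SAGE hierarchy for rational exponents and any compact convex set. They describe the set by rational halfspaces, convert these to binomial inequalities, add redundant constraints, homogenize, extract a finite subsystem, and apply the Dickinson--Povh theorem. Dressler and Murray \cite[Theorem 4.1 and Corollary 4.2]{DM22} extended the result to real exponents, to additional signomial constraints, and to all signomials in the ring generated by the terms of $w$. Their proof also passes to polynomials and applies the Dickinson--Povh theorem. These are the two proofs that we know of. Wang et al.\ leave an upper bound on $p$ as an open problem \cite[Section 6]{WJYP}.

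The contribution of this article is a proof of the theorem of Wang et al.\ that uses no Positivstellensatz, no separation or duality theorem, and no description of $\X$ by inequalities. The set enters only through a positive lower bound on $f/w$. As a result, the same argument bounds $p$ and gives a convergence rate for the hierarchy. To our knowledge, these two estimates are new.

The ingredients are classical. Our expansion of $w^pf$ is the degree-one case of the identity behind P\'olya's theorem \cite{Polya28,PR01}. It also expresses the fact that Bernstein operators reproduce linear functions. We estimate the negative terms by Chernoff's exponential moment method \cite{Chernoff52}, and playing a polynomial count against an exponential estimate is the basic step of the method of types \cite{Csiszar98}. Dividing the positive part among the negative terms is how Wang et al.\ certify their toy example \cite[Section 3.3.2]{WJYP}. Our observation is that, once $p$ is large, an equal division always works.

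\section{Background and Notations}

\subsection{Notations}

Vectors and matrices are bold, $\Av_j$ is the $j$th row of $\Av$, and $\Z_+=\{0,1,2,\ldots\}$. Logarithms are natural. For $\cv\in\R^\ell$ and $\Av\in\R^{\ell\times n}$, we abbreviate $y_j=\exp(\Av_j\xv)$ and write
\[
f=\Sig(\cv,\Av)=\sum_{j=1}^{\ell}c_jy_j,\qquad w=\sum_{j=1}^{\ell}y_j .
\]
These are functions of $\xv\in\R^n$, and the argument is usually suppressed.

\subsection{SAGE}

We use the definitions of \cite{WJYP}. They make sense for any set $\X\subseteq\R^n$.

\begin{definition}[Conditional AGE Signomials]
$\AGE(\Av,\X,i)$ consists of the signomials $\Sig(\cv,\Av)$ that are nonnegative on $\X$ and have $c_j\ge0$ for all $j\ne i$.
\end{definition}

\begin{definition}[Conditional SAGE Signomials]
$\SAGE(\Av,\X)=\sum_{i=1}^{\ell}\AGE(\Av,\X,i)$.
\end{definition}

Both sets are closed under addition and under multiplication by nonnegative scalars.

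\subsubsection{SAGE Hierarchy}

For $N\ge1$, let $E_N(\Av)$ be the matrix that lists the sums $\Av_{j_1}+\cdots+\Av_{j_N}$, $1\le j_1,\ldots,j_N\le\ell$, as its rows. It will not matter whether equal sums are listed once or repeatedly. Level $p$ of the hierarchy tests whether
\[
w^pf\in\SAGE(E_{p+1}(\Av),\X).
\]
Since $w>0$, a signomial $f$ that passes this test is nonnegative on $\X$.

\subsubsection{SAGE Relaxation}

Suppose that $\Av_k=\mathbf 0$ for some $k$, which can be arranged by appending a row with coefficient zero. Then $f-\lambda=\Sig(\cv-\lambda\mathbf e_k,\Av)$, where $\mathbf e_k$ is the $k$th unit vector, and
\[
f^{(p)}_{\SAGE}=\sup\{\lambda:\ w^p(f-\lambda)\in\SAGE(E_{p+1}(\Av),\X)\}
\]
is a lower bound on $f^*=\inf_{\X}f$. The zero row is needed only for Corollary~\ref{cor:rate}.

\section{The Main Result}

The theorem of Wang et al.\ is contained in the following statement, on taking $\Av$ rational and $\X$ convex.

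\begin{theorem}\label{thm:main}
Let $\cv\in\R^\ell$ and $\Av\in\R^{\ell\times n}$, and let $\X\subset\R^n$ be compact. If $f=\Sig(\cv,\Av)$ is positive on $\X$, then $w^pf\in\SAGE(E_{p+1}(\Av),\X)$ for all sufficiently large $p\in\Z_+$.
\end{theorem}

We prove it in Section~\ref{sec:proof} in the following explicit form.

\begin{theorem}\label{thm:explicit}
Let $\cv\in\R^\ell$ and $\Av\in\R^{\ell\times n}$, let $\X\subseteq\R^n$ be any set, and let $0<\epsilon\le1$. Suppose that
\begin{enumerate}
\item[(a)] $|c_j|\le1$ for all $j$;
\item[(b)] $f=\Sig(\cv,\Av)$ satisfies $f\ge\epsilon w$ on $\X$.
\end{enumerate}
Then $w^pf\in\SAGE(E_{p+1}(\Av),\X)$ for every $p\in\Z_+$ such that $N=p+1$ satisfies
\begin{equation}\label{eq:level}
(N+1)^{\ell-1}\,(1-\epsilon^2/4)^N\le\epsilon .
\end{equation}
\end{theorem}

The next two corollaries spell out what \eqref{eq:level} gives. They are not used in the proof of either theorem. Put
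\[
\delta_p=2\sqrt{\frac{\ell\log(p+2)}{p+1}} .
\]

\begin{corollary}\label{cor:level}
Under the hypotheses of Theorem~\ref{thm:explicit}, $w^pf\in\SAGE(E_{p+1}(\Av),\X)$ whenever $\delta_p\le\epsilon$. In particular, this holds whenever
\[
p+1\ \ge\ \frac{8\ell}{\epsilon^2}\log\frac{8\ell}{\epsilon^2}.
\]
\end{corollary}

\begin{proof}
With $N=p+1$, the condition $\delta_p\le\epsilon$ reads $N\epsilon^2\ge4\ell\log(N+1)$. It gives $(1-\epsilon^2/4)^N\le e^{-N\epsilon^2/4}\le(N+1)^{-\ell}$, and also $N\epsilon\ge N\epsilon^2\ge4\log2>1$. So the left side of \eqref{eq:level} is at most $1/(N+1)<\epsilon$.

For the second claim, let $K=8\ell/\epsilon^2\ge 8$ and $N\ge K\log K$. Applying $\log u\le u-1$ to $u=(N+1)/K$ gives $\log(N+1)\le\log K+N/K\le2N/K$, which is the condition $\delta_p\le\epsilon$.
\end{proof}

\begin{corollary}\label{cor:rate}
Let $f=\Sig(\cv,\Av)$ be any signomial with $\Av_k=\mathbf 0$, and let $\X$ be nonempty and compact. Put $W=\max_\X w$ and $C=\|\cv-f^*\mathbf e_k\|_\infty$. If $2W\delta_p\le1$, then
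\[
0\ \le\ f^*-f^{(p)}_{\SAGE}\ \le\ 2CW\delta_p .
\]
Thus the relaxations converge to $f^*$ with error $O\big(\sqrt{(\log p)/p}\,\big)$.
\end{corollary}

\begin{proof}
Only the upper bound needs proof. If $C=0$, then $f-f^*=0$ passes every level. Otherwise, let $\eta=2CW\delta_p\le C$ and $g=(f-f^*+\eta)/(2C)$. The coefficients of $g$ lie in $[-1,1]$, and $g\ge W\delta_p\ge\delta_pw$ on $\X$. The zero row gives $W\ge1$, so $\delta_p\le1$. By Corollary~\ref{cor:level} with $\epsilon=\delta_p$, the signomial $g$ passes level $p$. Hence $f^{(p)}_{\SAGE}\ge f^*-\eta$.
\end{proof}

\section{Proof of the Main Result}\label{sec:proof}

The proof has three steps. We expand $w^pf$, show that each negative term is exponentially small on $\X$, and divide the positive part equally among the negative terms.

First, Theorem~\ref{thm:main} follows from Theorem~\ref{thm:explicit}. Dividing $f$ by a positive constant gives (a). The function $f/w$ is continuous and positive on the compact set $\X$, so (b) holds for some $\epsilon\in(0,1]$. The left side of \eqref{eq:level} tends to $0$ as $N\to\infty$, so \eqref{eq:level} holds for all large $N$. From now on we assume (a), (b) and \eqref{eq:level}, with $N=p+1$.

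\subsection{Expansion of the Product}

Let $I=\{\av\in\Z_+^\ell:\alpha_1+\cdots+\alpha_\ell=N\}$. The first $\ell-1$ coordinates determine $\av$, so $|I|\le(N+1)^{\ell-1}$. For $\av\in I$, put
\[
b_{\av}=\frac{N!}{\alpha_1!\cdots\alpha_\ell!}\,y_1^{\alpha_1}\cdots y_\ell^{\alpha_\ell}.
\]
This is a positive multiple of $\exp(\av^\top\Av\xv)$, and $\av^\top\Av$ is a row of $E_N(\Av)$. By the multinomial theorem, for every real $t$,
\begin{equation}\label{eq:multinomial}
\Big(\sum_{j=1}^{\ell}e^{-tc_j}y_j\Big)^N=\sum_{\av\in I}e^{-t\,\cv^\top\av}\,b_{\av}.
\end{equation}
Differentiating at $t=0$ and dividing by $-N$ gives $w^pf=\sum_{\av\in I}(\cv^\top\av/N)\,b_{\av}$. Let $B=\{\av\in I:\cv^\top\av<0\}$ index the negative terms of this sum. Then
\begin{equation}\label{eq:split}
w^pf=P-\sum_{\av\in B}T_{\av},\qquad\text{where}\qquad
P=\sum_{\av\in I\setminus B}\frac{\cv^\top\av}{N}\,b_{\av},\qquad
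T_{\av}=\frac{|\cv^\top\av|}{N}\,b_{\av}.
\end{equation}

\subsection{Positivity to Small Negative Terms}

Fix $\xv\in\X$ and take $t=\epsilon/2$. The exponential series shows that $e^{-s}\le1-s+s^2$ for $|s|\le1$. With (a) and (b), this gives
\[
\sum_{j=1}^{\ell}e^{-tc_j}y_j\ \le\ w-tf+t^2w\ \le\ (1-t\epsilon+t^2)\,w\ =\ (1-\epsilon^2/4)\,w .
\]
Let $\av\in B$. By (a) and the definition of $B$, we have $|\cv^\top\av|/N\le1\le e^{-t\,\cv^\top\av}$. So $T_{\av}$ is at most the term indexed by $\av$ on the right side of \eqref{eq:multinomial}. All terms there are positive, and therefore
\begin{equation}\label{eq:small}
T_{\av}\ \le\ \Big(\sum_{j=1}^{\ell}e^{-tc_j}y_j\Big)^N\ \le\ (1-\epsilon^2/4)^N\,w^N\qquad\text{on }\X .
\end{equation}

\subsection{Small Negative Terms to Conditional SAGE}

If $B$ is empty, then $w^pf=P$ has nonnegative coefficients and lies in $\SAGE(E_N(\Av),\X)$. Otherwise, rewrite \eqref{eq:split} as
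\begin{equation}\label{eq:certificate}
w^pf=\sum_{\av\in B}\Big(\frac{P}{|B|}-T_{\av}\Big).
\end{equation}
Each summand has its exponents among the rows of $E_N(\Av)$, and only its coefficient at the row $\av^\top\Av$ can be negative. Each summand is also nonnegative on $\X$, since \eqref{eq:small}, \eqref{eq:level}, (b) and \eqref{eq:split} give, in this order,
\[
|B|\,T_{\av}\ \le\ (N+1)^{\ell-1}(1-\epsilon^2/4)^N\,w^N\ \le\ \epsilon\,w^N\ \le\ w^pf\ \le\ P\qquad\text{on }\X .
\]
Thus \eqref{eq:certificate} is a sum of Conditional AGE signomials, and $w^pf\in\SAGE(E_{p+1}(\Av),\X)$. This proves Theorems~\ref{thm:explicit} and~\ref{thm:main}. \qed

\section{Discussion and Future Work}

We have derived the completeness of the Conditional SAGE hierarchy from the single identity \eqref{eq:multinomial}. Its derivative at $t=0$ gives the terms of $w^pf$, and its value at $t=\epsilon/2$ bounds the negative ones. At a given level, the decomposition \eqref{eq:certificate} does not depend on $\X$. It is valid on the whole set $\{\xv:f(\xv)\ge\epsilon w(\xv)\}$, which explains why no description of $\X$ is needed.

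The earlier proofs give some information that ours does not. The argument of \cite{WJYP} produces summands with at most two terms, although its theorem does not assert this, while our summands have many positive terms. We have also not reproved the extensions in \cite{DM22} to additional constraints and to signomial rings.

Wang et al.\ also ask whether compactness can be relaxed. Theorem~\ref{thm:explicit} shows that $\inf_\X f/w>0$ suffices on any set. Positivity alone does not suffice, because of the familiar fact that the zero set of a globally nonnegative AGE signomial is convex. For example, take $\X=\R^2$ and
\[
f(\xv)=(e^{x_1}-1)^2(e^{x_1}-2)^2+e^{x_2}>0,
\]
with exponents $(0,0),(1,0),\ldots,(4,0),(0,1)$. Suppose that $f$ passed level $p$. Letting $x_2\to-\infty$ in the certificate deletes the terms involving $x_2$, and expresses
\[
(1+e^{x_1}+\cdots+e^{4x_1})^p\,(e^{x_1}-1)^2(e^{x_1}-2)^2
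\]
as a sum of nonnegative signomials on $\R$, each with at most one negative term. Each summand vanishes at $0$ and at $\log2$. After division by the exponential of its negative term, if it has one, the summand is convex, so it vanishes on all of $[0,\log2]$. But the sum is positive inside this interval, a contradiction.

We do not know whether the order $\epsilon^{-2}\log(1/\epsilon)$ in Corollary~\ref{cor:level} is optimal for fixed $\ell$. Our decomposition shares the positive part without regard to where each negative term is large, and it makes no use of convexity. A finer allocation might give a faster rate on convex sets.

\end{document}
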